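\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\La}{\mathcal{L}_{\alpha}}

\begin{document}

\title{Convergence of the Iteratively Linearized Reweighted ADMM without the Kurdyka-{\L}ojasiewicz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of Sun, Jiang, Cheng and Zhu for their reweighted alternating direction method of multipliers: if the loss and the penalty are semi-algebraic, then every bounded sequence of iterates has finite length and converges to a critical point of the augmented Lagrangian. The proof uses no Kurdyka-{\L}ojasiewicz inequality, no nonconvex subdifferential calculus and no analysis of cluster points. Instead, one chain of inequalities compares the iterates with a bounded sequence whose coordinates are eventually monotone. A separate example shows that the semi-algebraic hypothesis has to refer to the whole penalty, and not only to its outer function.
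\end{abstract}

\section{Introduction}
Many models in signal processing and machine learning couple a loss $f$ with a penalty $G$ through a linear constraint:
\begin{equation}\label{model}
\min_{x,y}\{f(x)+G(y)~~\textrm{s.t.}~~Ax+By=c\},
\end{equation}
where $A\in\R^{m\times M}$ and $B\in\R^{m\times N}$. The alternating direction method of multipliers (ADMM) works on the augmented Lagrangian of \eqref{model}. With $d=(x,y,p)$, we write this function as
\begin{equation}
\begin{aligned}
\La(d)&:=Q(d)+G(y),\\
Q(d)&:=f(x)+\langle p,Ax+By-c\rangle+\frac{\alpha}{2}\|Ax+By-c\|^2 .
\end{aligned}
\end{equation}
All vector norms are Euclidean, and matrix norms are spectral.

For nonconvex problems, Hong, Luo and Razaviyayn \cite{HLR}, Li and Pong \cite{LP}, and Wang, Yin and Zeng \cite{WYZ} analyzed ADMM through the decrease of $\La$. Convergence of the whole sequence is usually obtained from the Kurdyka-{\L}ojasiewicz (KL) inequality \cite{Kur,BDL}, by the scheme of \cite{ABS,BST}. Sun, Jiang, Cheng and Zhu \cite{SJCZ} follow this route for their iteratively linearized reweighted ADMM (ILR-ADMM). Later analyses of other ADMM variants also rest on the KL property \cite{HPG,LYCM}. The most economical version of the scheme that we know is due to Lewis and Tian \cite{LT}, who replace subgradients by slopes.

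\subsection{Motivation and problem formulation}
We first recall what the KL route requires, and then fix the setting.

\subsubsection{Motivation: the cost of the KL argument}
After two estimates on a single iteration, the proof in \cite{SJCZ} studies the set of cluster points. It then imports the nonsmooth KL inequality in a form that is uniform near this set, treats finite termination separately, and telescopes a concave desingularizing function. These stages are still present in \cite[Sections 4--6]{LT}, where the KL inequality is proved by differentiating along a selected curve and stratifying into smooth manifolds. We show that none of them is needed for ILR-ADMM.

\subsubsection{Optimization problem and basic assumptions}
As in \cite{SJCZ}, the penalty is $G(y)=\sum_{i=1}^N g[h(y_i)]$, and the following assumptions hold throughout.

\textbf{A.1} $f:\R^M\to\R$ is convex, $\nabla f$ is $L_f$-Lipschitz, and $f(x)+\frac12\|Ax\|^2$ is $\delta$-strongly convex.

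\textbf{A.2} $h:\R\to\R$ is convex.\footnote{In \cite{SJCZ}, $h$ is also asked to be proximable. This concerns only the cost of an iteration.}

\textbf{A.3} $g:\textrm{Im}(h)\to\R$ is concave, and $g'$ is positive and $L_g$-Lipschitz.

With $d^k=(x^k,y^k,p^k)$ and the weights $w_i^k:=g'[h(y_i^k)]$, ILR-ADMM \cite[Algorithm 1]{SJCZ} is the iteration
\begin{equation}\label{scheme}
\left\{\begin{array}{lcl}
y^{k+1}&=&\arg\min_y\big\{\sum_i w_i^kh(y_i)+\langle\nabla_yQ(d^k),y\rangle+\frac r2\|y-y^k\|^2\big\},\\[3pt]
x^{k+1}&=&\arg\min_x Q(x,y^{k+1},p^k),\\[3pt]
p^{k+1}&=&p^k+\alpha(Ax^{k+1}+By^{k+1}-c).
\end{array}\right.
\end{equation}
Let $\theta$ be the smallest positive singular value of $A$, and let $\eta:=L_f^2/\theta^2$. We use the conditions
\begin{equation}\label{cond}
\textrm{Im}(B)\cup\{c\}\subseteq\textrm{Im}(A),\qquad
\alpha>\max\Big\{1,\frac{2\eta}{\delta}\Big\},\qquad
r>\frac{\alpha}{2}\|B\|^2 ,
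\end{equation}
which are implied by the hypotheses of \cite[Theorem 1]{SJCZ}.

\subsection{The Moreau envelope meets the talweg: a monotone comparison sequence}
Gradient trajectories can be bounded in length by a \emph{talweg}, a curve that meets each level set where the gradient is smallest. This idea underlies the KL inequality; see Kurdyka \cite{Kur}, D'Acunto and Kurdyka \cite{DK}, and Bolte, Daniilidis, Ley and Mazet \cite{BDLM}. We use a discrete version of it. On the level set of $\La$ through $d^k$, we pick a point $u^k$ at which a Moreau envelope of $\La$ is largest. Testing the envelope at $u^k$ with the next point $u^{k+1}$ controls the decrease of $\La$ by $\|u^{k+1}-u^k\|^2$. The points $u^k$ move in order along a semi-algebraic curve, so their coordinates are eventually monotone and their steps are summable.

Envelopes also appear in the study of majorization-minimization methods by Bolte and Pauwels \cite{BP} and in \cite{LT}. There they serve as Lyapunov functions within a KL argument.

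\subsection{Contribution and Organization}
We prove \cite[Theorem 1]{SJCZ} from elementary convexity and two textbook facts on semi-algebraic sets. The proof has the following advantages.
\begin{enumerate}
\item Tools: the KL inequality, its proof, its uniformization and the study of cluster points are all replaced by Lemma \ref{compare}, whose proof involves no derivative.
\item Estimates: only function values of the nonconvex penalty are used. One inequality for the reweighted step yields both estimates on an iteration, and the second of them also gives criticality of the limit.
\item Hypotheses: the lower bound on $r$ is halved at no extra cost.
\end{enumerate}
The KL method has other merits, such as convergence rates, which are not part of the theorem and are not pursued here.

Section 2 states the facts that we quote, and Section 3 contains the whole proof. Section 4, on which the proof does not depend, examines the semi-algebraic hypothesis. Section 5 is a brief conclusion.

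\section{Preliminaries}
\subsection{Subdifferential}
A point $d^*$ is \emph{critical} for a function $J$ if $0$ belongs to the limiting subdifferential $\partial J(d^*)$. This set contains every Fr\'echet subgradient, that is, every $v$ with $J(d)\geq J(d^*)+\langle v,d-d^*\rangle+o(\|d-d^*\|)$ \cite[Definition 8.3]{RW}. Hence $d^*$ is critical as soon as, for some constant $C$,
\begin{equation}\label{crit}
J(d^*)\leq J(d)+C\|d-d^*\|^2\quad\textrm{for all $d$ near $d^*$}.
\end{equation}

\subsection{Semi-algebraic function}
A subset of $\R^n$ is \emph{semi-algebraic} if it is a finite union of sets described by finitely many polynomial equations and inequalities. A map is semi-algebraic if its graph is. We quote two facts \cite[Chapters 2 and 3]{vdD}.
\begin{itemize}
\item \textbf{Tarski-Seidenberg theorem.} A set defined from semi-algebraic sets by finitely many logical connectives and quantifiers over real variables is semi-algebraic.
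\item \textbf{Monotonicity theorem.} The domain of a real semi-algebraic function of one variable splits into finitely many points and intervals, on each of which the function is monotone (possibly constant).
\end{itemize}

\section{Convergence analysis}
In Lemmas \ref{ystep}--\ref{almost}, condition \eqref{cond} holds and $\{d^k\}$ is a bounded sequence generated by \eqref{scheme}. We fix a closed ball $K$ whose interior contains the closure of $\{d^k\}$, and write
\begin{gather*}
\Delta_k:=\La(d^k)-\La(d^{k+1}),\qquad s_k:=\|d^{k+1}-d^k\|,\\
v^k:=\nabla_yQ(d^k)+r(y^{k+1}-y^k).
\end{gather*}
The plan is as follows.
\begin{itemize}
\item First, we record what the reweighted step says about $G$ (Lemma \ref{ystep}).
\item Second, we deduce that $\La$ decreases (Lemma \ref{descent}), and that each iterate almost minimizes $\La$ plus a quadratic centered at that iterate (Lemma \ref{almost}).
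\item Last, the comparison sequence gives $\sum_k\sqrt{\Delta_k}<+\infty$ (Lemma \ref{compare}), and Theorem \ref{main} follows.
\end{itemize}
Lemma \ref{descent} is the usual descent computation of \cite{HLR,LP,WYZ,SJCZ}, and Lemma \ref{almost} is a counterpart in function values of the relative error bound \cite[Lemma 6]{SJCZ}. The new ingredient is Lemma \ref{compare}; only its final summation is the same as in \cite{ABS,BST}.

\begin{lemma}\label{ystep}
There is $\kappa\geq0$ such that, for all $k\geq0$ and $(x,y,p)\in K$,
\begin{equation}\label{Gineq}
G(y)-G(y^{k+1})\geq-\langle v^k,y-y^{k+1}\rangle-\kappa\|y-y^k\|\,\|y-y^{k+1}\|.
\end{equation}
\end{lemma}
\begin{proof}
Being convex, $h$ has a Lipschitz constant $L_h$ on a compact interval containing all coordinates of all points of $K$. Put $\kappa:=L_gL_h^2$. Since $g$ is concave and $g'$ is Lipschitz,
\begin{align*}
g[h(y_i)]-g[h(y_i^{k+1})]&\geq g'[h(y_i)]\,\big(h(y_i)-h(y_i^{k+1})\big)\\
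&\geq w_i^k\big(h(y_i)-h(y_i^{k+1})\big)-\kappa|y_i-y_i^k|\,|y_i-y_i^{k+1}|.
\end{align*}
By the $y$-update, $-v^k$ is a subgradient of the convex function $\sum_iw_i^kh(y_i)$ at $y^{k+1}$. Summing over $i$ and using the Cauchy-Schwarz inequality gives \eqref{Gineq}.
\end{proof}

\begin{lemma}[Descent]\label{descent}
There is $\nu>0$ such that $\Delta_k\geq\nu s_k^2$ for all $k\geq1$.
\end{lemma}
\begin{proof}
The $x$- and $p$-updates give
\begin{equation}\label{dual}
\nabla f(x^k)=-A^\top p^k\qquad(k\geq1).
\end{equation}
By \eqref{cond}, $p^{k+1}-p^k\in\textrm{Im}(A)$. Therefore
\begin{equation}\label{pbound}
\|p^{k+1}-p^k\|^2\leq\theta^{-2}\|A^\top(p^{k+1}-p^k)\|^2\leq\eta\|x^{k+1}-x^k\|^2 .
\end{equation}
The $y$-update lowers $G$ by at least $\langle v^k,y^{k+1}-y^k\rangle$, by \eqref{Gineq} with $y=y^k$. It changes $Q$ by exactly $\langle\nabla_yQ(d^k),y^{k+1}-y^k\rangle+\frac\alpha2\|B(y^{k+1}-y^k)\|^2$. As $\alpha>1$, the $x$-update minimizes a $\delta$-strongly convex function, so it lowers $Q$ by at least $\frac\delta2\|x^{k+1}-x^k\|^2$. The $p$-update raises $Q$ by $\frac1\alpha\|p^{k+1}-p^k\|^2$. Adding up and using \eqref{pbound},
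\[
\Delta_k\geq\Big(r-\frac\alpha2\|B\|^2\Big)\|y^{k+1}-y^k\|^2+\Big(\frac\delta2-\frac\eta\alpha\Big)\|x^{k+1}-x^k\|^2 .
\]
Both coefficients are positive, and $s_k^2\leq\|y^{k+1}-y^k\|^2+(1+\eta)\|x^{k+1}-x^k\|^2$.
\end{proof}

\begin{lemma}[Approximate minimality]\label{almost}
There is $C>0$ such that, for all $k\geq1$ and $d\in K$,
\begin{equation}\label{key}
\La(d^{k+1})\leq\La(d)+C\|d-d^{k+1}\|^2+\tfrac14\Delta_k .
\end{equation}
\end{lemma}
\begin{proof}
By \textbf{A.1}, $\nabla Q$ has a Lipschitz constant $L_Q$. By \eqref{dual} and the $p$-update, the vector $e^k:=\nabla Q(d^{k+1})-(0,v^k,0)$ equals
\[
\Big(A^\top(p^{k+1}-p^k),\ \nabla_yQ(d^{k+1})-\nabla_yQ(d^k)-r(y^{k+1}-y^k),\ \tfrac1\alpha(p^{k+1}-p^k)\Big).
\]
Thus $\|e^k\|\leq\tau s_k$ with $\tau:=\|A\|+L_Q+r+1/\alpha$. Put $\rho:=\|d-d^{k+1}\|$, so that $\|y-y^k\|\leq\rho+s_k$. Adding \eqref{Gineq} to the Taylor bound
\[
Q(d)-Q(d^{k+1})\geq\langle\nabla Q(d^{k+1}),d-d^{k+1}\rangle-\tfrac{L_Q}{2}\rho^2
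\]
gives
\[
\La(d^{k+1})-\La(d)\leq(\tau+\kappa)s_k\rho+\Big(\kappa+\frac{L_Q}2\Big)\rho^2\leq\frac\nu4s_k^2+C\rho^2,
\]
where $C:=(\tau+\kappa)^2/\nu+\kappa+L_Q/2$. Now apply Lemma \ref{descent}.
\end{proof}

The next lemma does not refer to the algorithm.

\begin{lemma}[Comparison]\label{compare}
Let $J$ be a continuous semi-algebraic function on a compact set $K\subseteq\R^n$, and let $C>0$. Suppose that $\{d^k\}_{k\geq1}\subseteq K$ satisfies $\Delta_k:=J(d^k)-J(d^{k+1})\geq0$ and
\begin{equation}\label{hyp}
J(d^{k+1})\leq J(d)+C\|d-d^{k+1}\|^2+\tfrac14\Delta_k\qquad(k\geq1,\ d\in K).
\end{equation}
Then $\sum_{k\geq1}\sqrt{\Delta_k}<+\infty$.
\end{lemma}
\begin{proof}
The Moreau envelope $E(u):=\min_{d\in K}\{J(d)+C\|d-u\|^2\}$ is continuous. For $t\in J(K)$, the maximizers of $E$ on $\{u\in K:J(u)=t\}$ form a nonempty compact set. Let $\gamma(t)$ be its lexicographically smallest point. By the Tarski-Seidenberg theorem, $\gamma$ is semi-algebraic.

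Put $t_k:=J(d^k)$ and $u^k:=\gamma(t_k)$. The sequence $\{t_k\}$ is monotone, so it never returns to an interval that it has left. By the monotonicity theorem, each coordinate of $u^k$ is therefore eventually monotone in $k$. It is also bounded, so
\[
\ell:=\sum_{k\geq1}\|u^{k+1}-u^k\|<+\infty .
\]
For $k\geq2$, we use in turn \eqref{hyp}, the maximality of $u^k$, and the definition of $E$ with $d=u^{k+1}$:
\begin{equation}\label{chain}
t_k-\tfrac14\Delta_{k-1}\ \leq\ E(d^k)\ \leq\ E(u^k)\ \leq\ t_{k+1}+C\|u^{k+1}-u^k\|^2 .
\end{equation}
Hence $\sqrt{\Delta_k}\leq\frac12\sqrt{\Delta_{k-1}}+\sqrt C\,\|u^{k+1}-u^k\|$. Summing over $2\leq k\leq j$ yields $\sum_{k=2}^j\sqrt{\Delta_k}\leq\sqrt{\Delta_1}+2\sqrt C\,\ell$ for every $j$.
\end{proof}

\begin{theorem}[Convergence result]\label{main}
Assume \textbf{A.1}--\textbf{A.3} and \eqref{cond}, and let the loss $f$ and the penalty $G$ be semi-algebraic. If the sequence $d^k=(x^k,y^k,p^k)$ generated by ILR-ADMM is bounded, then, with $z^k=(x^k,y^k)$,
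\[
\sum_{k=0}^{+\infty}\|z^{k+1}-z^k\|\leq\sum_{k=0}^{+\infty}\|d^{k+1}-d^k\|<+\infty,
\]
and $\{d^k\}$ converges to a critical point of $\La$.
\end{theorem}
\begin{proof}
The function $\La$ is continuous and semi-algebraic on the ball $K$. Lemmas \ref{descent}--\ref{compare} give $\sum_{k\geq1}s_k\leq\nu^{-1/2}\sum_{k\geq1}\sqrt{\Delta_k}<+\infty$. So $\Delta_k\to0$, and $d^k$ converges to an interior point $d^*$ of $K$. Letting $k\to\infty$ in \eqref{key} gives \eqref{crit} for $J=\La$.
\end{proof}

\begin{remark}\label{extra}
Theorem 1 of \cite{SJCZ} asks for $r>\alpha\|B\|^2$. It also assumes that $f-\sigma_0\|\nabla f\|^2$ is bounded below for some $\sigma_0>0$, that $\alpha>1/(2\sigma_0\theta^2)$, and that one of three conditions \textbf{B1}--\textbf{B3} holds (\textbf{B2} says that the penalty is coercive and $A$ is invertible). These three further assumptions serve there to bound the iterates. Since that theorem assumes boundedness as well, we do not need them.
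\end{remark}

\begin{remark}\label{reading}
The statement in \cite{SJCZ} calls ``$f$ and $g$'' semi-algebraic. In that paper $g$ denotes both the outer function and the whole penalty (see its problem (1.1) and Lemma 5), and the proof of the theorem starts from the semi-algebraicity of $\La$. The hypothesis used there is thus the one in Theorem \ref{main}. It holds in particular when $f$, $g$ and $h$ are semi-algebraic. Proposition \ref{counter} shows that the statement is false under the other reading, in which $h$ is unrestricted.
\end{remark}

\section{Applications and a counterexample}
We show that the semi-algebraic hypothesis can be relaxed in one direction, but not in another.

\subsection{Other penalty functions}
The two facts of Section 2.2 hold for the definable sets of any o-minimal expansion of the real field \cite{vdD}. So the same proof applies when $f$ and $G$ are definable in one such structure. By Wilkie's theorem \cite{Wil}, the real exponential field is an example. For semi-algebraic $f$ and $h(t)=|t|$, this covers $g(t)=\log(1+t)$, $g(t)=1-e^{-t}$, and $g(t)=(t+\varepsilon)^q$ with $\varepsilon>0$ and any real $q\in(0,1)$.

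\subsection{A semi-algebraic outer function is not enough}
\begin{proposition}\label{counter}
There are data satisfying \textbf{A.1}--\textbf{A.3}, \eqref{cond} and all the conditions in Remark \ref{extra}, with $f$ and the outer function $g$ semi-algebraic, for which ILR-ADMM generates a bounded sequence that does not converge.
\end{proposition}
\begin{proof}
We prescribe the iterates and then fit $h$ to them.

\emph{The data.} Take $A=I_3$, $B=-I_3$, $c=(-6,6,0)$, $\alpha=3$, $r=4$, and $g(t)=2\sqrt t$ on $[1,\infty)$. With $D:=[-1,1]^2\times[-\frac12,\frac12]$, let
\[
F(\xi):=\frac{\xi_1^2}{1+\xi_3}+\frac{\xi_2^2}{1-\xi_3}-3\xi_1+3\xi_2,\qquad
f(x):=\min_{\xi\in D}\Big\{F(\xi)+\frac12\|x-\xi\|^2\Big\}.
\]
Then $f$ is semi-algebraic. Since $F$ is convex on $D$, its Moreau envelope $f$ is convex and has the $1$-Lipschitz gradient $x-\xi(x)$, where $\xi(x)$ is the minimizer \cite[Chapter 12]{BC}. Consequently $f-\frac12\|\nabla f\|^2\geq\min_DF$, and $\nabla f(\xi+\nabla F(\xi))=\nabla F(\xi)$ for $\xi\in D$. The conditions on $\alpha$ and $r$ hold with $L_f=\delta=\theta=1$ and $\sigma_0=\frac12$.

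\emph{The iterates.} All indices $k$ below are large. Let $S_k:=\sin\log\log k$ and $P_k:=S_{k+1}-S_k$. By the mean value theorem, $P_k=o(k^{-1})$ and $P_{k+1}-P_k=o(k^{-2})$. Put
\[
a_k:=\sqrt{k^{-1}+P_k},\quad b_k:=\sqrt{k^{-1}},\quad
\omega_k:=\frac{2S_k-S_{k-1}}4+P_k+\frac{P_k-P_{k-1}}3 .
\]
Then $\xi^k:=((1+\omega_k)a_k,\,-(1-\omega_k)b_k,\,\omega_k)$ lies in $D$. Define
\begin{gather*}
p^k:=-\nabla F(\xi^k)=(3-2a_k,\ 2b_k-3,\ P_k),\\
x^k:=\xi^k-p^k,\qquad y^k:=x^k-c-\tfrac13(p^k-p^{k-1}).
\end{gather*}
The $p$-update holds by the definition of $y^k$. The $x$-update then holds because $\nabla f(x^k)=-p^k$. Explicitly,
\begin{align*}
y_1^k&=3+(3+\omega_k)a_k+\tfrac23(a_k-a_{k-1}),\\
-y_2^k&=3+(3-\omega_k)b_k+\tfrac23(b_k-b_{k-1}),\\
y_3^k&=\tfrac14(2S_k-S_{k-1})=\tfrac14S_k+o(1).
\end{align*}
So the sequence is bounded and $y_3^k$ does not converge. With
\[
q^k:=-v^k=2p^k-p^{k-1}+4(y^k-y^{k+1}),
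\]
the $y$-update is equivalent to
\begin{equation}\label{fit}
q_i^k\sqrt{h(y_i^k)}\in\partial h(y_i^{k+1}),\qquad i=1,2,3 .
\end{equation}

\emph{The function $h$.} We have $a_k-a_{k+1}\sim\frac12k^{-3/2}$ and $\omega_{k+1}-\omega_k=o(k^{-1})$. Hence
\[
\epsilon_k:=y_1^k-y_1^{k+1}=\tfrac12(3+\omega_k+o(1))k^{-3/2},\qquad
q_1^{k+1}-q_1^k=(1+o(1))k^{-3/2}.
\]
Moreover $|\omega_k|\leq\frac12$, $y_1^k\to3$ and $q_1^k\to3$. If $k_0$ is large enough, then $\sum_{k\geq k_0}\epsilon_k\leq\frac18$ and
\[
\epsilon_k>0,\qquad y_1^k>3,\qquad 2\leq q_1^k\leq4,\qquad q_1^{k+1}\leq q_1^k+\epsilon_k\qquad(k\geq k_0).
\]
Define $H_{k_0}:=4$, $\mu_k:=q_1^k\sqrt{H_k}$ and $H_{k+1}:=H_k-\mu_k\epsilon_k$. By induction, $3\leq H_k\leq4$ and $2\leq\mu_k\leq8$. Also
\[
\frac{\mu_{k+1}^2}{\mu_k^2}=\Big(\frac{q_1^{k+1}}{q_1^k}\Big)^2\Big(1-\frac{q_1^k\epsilon_k}{\sqrt{H_k}}\Big)
\leq\Big(1+\frac{\epsilon_k}2\Big)^2(1-\epsilon_k)\leq1 .
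\]
The polygonal line through the points $(y_1^k,H_k)$ has slope $\mu_k$ on $[y_1^{k+1},y_1^k]$, so it is convex. Therefore the finite convex function
\[
h_1(t):=\sup_{k\geq k_0}\{H_k+\mu_k(t-y_1^k)\}
\]
satisfies $h_1(y_1^k)=H_k$ and $\mu_k\in\partial h_1(y_1^{k+1})$. It is nonpositive on $(-\infty,1]$ and tends to $+\infty$ as $t\to+\infty$.

The same construction applies to $(-y_2^k,-q_2^k)$, with $(b_k,-\omega_k)$ in place of $(a_k,\omega_k)$ and a common $k_0$. It gives a function $h_2$. Let
\[
h(t):=\max\{1,\ h_1(t),\ h_2(-t)\}.
\]
This function is convex and coercive with image $[1,\infty)$, so \textbf{A.2}, \textbf{A.3} and \textbf{B2} hold. It equals $h_1(t)$ for $t\geq3$ and $h_2(-t)$ for $t\leq-3$, which gives \eqref{fit} for $i=1,2$. Finally, $q_3^k=0$, $|y_3^{k+1}|\leq\frac34$ and $h=1$ on $[-1,1]$, which gives \eqref{fit} for $i=3$. Thus ILR-ADMM started at $d^{k_0}$ generates $\{d^k\}_{k\geq k_0}$.
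\end{proof}

\section{Conclusion}
We have proved the convergence theorem for ILR-ADMM from two estimates on one iteration and the chain of inequalities \eqref{chain}. Semi-algebraicity enters only once, to make the coordinates of the comparison sequence eventually monotone. Lemma \ref{compare} is independent of ADMM, and it applies to any descent method for which \eqref{hyp} can be verified.

\end{document}
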